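# A Short Proof of the Exponential Space Complexity of Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of a theorem of Gao and Culberson: on sparse random additive functions, the factorized distribution algorithm and Bayesian network-based algorithms need exponential space. If either algorithm has a small model, then deleting a few variables breaks the interaction graph into small components. We show that this is unlikely by counting how often components can merge. The proof needs no balanced partitions, no optimization, and no asymptotic estimates. For $m$ local functions of order $k$ on $n$ variables, it works at every density $m/n$ above $1/(k-1)$, a strictly larger range than that of the original theorem.

**Keywords**

Estimation of distribution algorithms, space complexity, random additive functions, Markov boundaries, treewidth.

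## 1 Introduction

*Estimation of Distribution Algorithms* (EDAs) optimize a fitness function by sampling from an explicitly stored probability distribution (Mühlenbein et al., 1999; Larrañaga and Lozano, 2001). Gao and Culberson (2005) asked how much space this distribution needs if it is to reflect the interactions among the variables exactly. Their main result (Theorems 4.4 and 4.6 of that paper) concerns a random additive function with $n$ variables and $m$ local functions of order $k$. It states that two standard implementations need space $2^{\Omega(n)}$, with probability tending to 1, whenever

$$\frac mn > c_k := \frac{\ln 2}{k\ln 3-\ln(1+2^k)}. \tag{1}$$

Their proof follows (Kloks, 1994; Gao, 2003). It quotes the theorem that graphs of small treewidth have balanced partitions, maximizes the probability of such a partition over the sizes of its parts, and weighs the result against the number of partitions by Stirling's formula. Bayesian networks take two more lemmas and the equivalence of treewidth and induced width.

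Later work on the case $k=2$ lowered the required density with additional tools. Gao (2009) refined the partition count, and Lee et al. (2012) reached the optimal density $1/2$ through the expansion of the giant component. More direct proofs use exponential tail bounds for the giant component (Feige et al., 2014), local sparsity and the removal of high-degree vertices (Krivelevich, 2017), or sprinkling on a bounded-degree tree (Do et al., 2022).

In this paper, we prove the theorem for both implementations from the definitions. The idea is to cut the graph into many small pieces instead of two large ones. A constant fraction of the local functions must then do something whose probability can be made arbitrarily small. This leaves so much room that the only enumeration needed is that an $n$-element set has $2^n$ subsets.

Section 2 recalls the two implementations, and Section 3 defines the random models and the complexity measures. Section 4.1 contains the entire proof, and Section 4.2 gives two extensions. We conclude in Section 5.

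## 2 Estimation of Distribution Algorithms

An EDA on $\{0,1\}^n$ alternates between drawing candidate solutions from a distribution and fitting the distribution to the better candidates. We consider two ways of storing the distribution.

1. The *factorized distribution algorithm* (FDA) keeps a table of marginal probabilities for each set in a tree decomposition of the interaction graph.
2. A *Bayesian network-based algorithm* (BNA) orders the variables and keeps, for each one, a table of probabilities conditioned on some of its predecessors (Pearl, 1988).

In both cases, the size of a table is exponential in the number of variables it involves. As in (Gao and Culberson, 2005), only exact representations are considered.

## 3 Additive Functions, Interaction Graphs, and Complexity Measures

The definitions in this section are those of (Gao and Culberson, 2005). Throughout, $V$ is a set of $n$ Boolean variables, and the order $k\ge2$ is fixed.

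### 3.1 Random Models

An *additive function* of order $k$ has the form $f=\sum_{j=1}^m f_j$, where the local function $f_j$ depends only on a set $e_j\subseteq V$ of $k$ variables. The values of the local functions play no role below.

**Definition 3.1.** *In the pure random model $\mathcal F(n,m,k)$, the sets $e_1,\dots,e_m$ are drawn uniformly, without replacement, from the $k$-subsets of $V$.*

**Definition 3.2.** *In the random neighborhood model $\mathcal N(n,k)$, there is one set for each $x\in V$. It consists of $x$ and a uniformly random $(k-1)$-subset of $V\setminus\{x\}$, and these $n$ choices are independent.*

### 3.2 Interaction Graphs

The *interaction graph* $G_f$ has vertex set $V$, and two variables are adjacent when some $e_j$ contains both.

**Definition 3.3.** *An $l$-tree is built from a clique on $l+1$ vertices by repeatedly adding a vertex whose neighborhood is an existing $l$-clique. The treewidth $\omega(f)$ is the least $l$ such that $G_f$ is a subgraph of an $l$-tree.*

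**Definition 3.4.** *Let $x_1,\dots,x_n$ be an ordering of the vertices of a graph. A set $B_i\subseteq\{x_1,\dots,x_{i-1}\}$ shields $x_i$ if every path from $x_i$ to an earlier vertex contains a vertex of $B_i$. A minimal such set is a Markov boundary of $x_i$. We write $\overline w(f)$ for the minimum, over all orderings of $G_f$, of the size of the largest Markov boundary.*

**Example 3.1.** *In the cycle $x_1-x_2-x_3-x_4-x_1$, the Markov boundary of $x_3$ is $\{x_1,x_2\}$. The variable $x_1$ is needed because of the path $x_3-x_4-x_1$.*

### 3.3 Complexity Measures

**Definition 3.5.** *The space complexities of FDA and BNA on $f$ are, respectively,*

$$F_f=2^{\omega(f)}\qquad\text{and}\qquad B_f=2^{\overline w(f)}.$$

## 4 Space Complexity of FDA and BNA

### 4.1 The Pure Random Model

Call a vertex ordering an *$l$-ordering* if every vertex is shielded by a set of size at most $l$. This notion covers both algorithms. The reason is a standard property of elimination orderings (see Rose et al., 1976).

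**Lemma 4.1.** *The graph $G_f$ has an $l$-ordering for $l=\overline w(f)$ and for $l=\omega(f)$.*

*Proof.* The first case holds by definition. For the second, it suffices to consider an $l$-tree, since an $l$-ordering restricts to any subgraph. List the vertices in order of construction, so that the earlier neighbors of each $x_i$ form a clique $B_i$ of size at most $l$. Suppose that some path from $x_i$ to an earlier vertex avoids $B_i$, and take a shortest one. Its second vertex is later than $x_i$, so its latest vertex is an interior one. The two neighbors of that vertex on the path are then adjacent, which gives a shorter path, a contradiction. □

**Definition 4.1.** *An $\varepsilon$-separator of an $n$-vertex graph $G$ is a set $S$ of at most $\varepsilon n$ vertices such that every component of $G-S$ has at most $\varepsilon n$ vertices.*

It is well known that graphs of small treewidth have such separators, and Feige et al. (2014) use this to bound treewidth from below. The next proof is the classical greedy argument for packing and covering connected subgraphs (see Robertson and Seymour, 1986), applied directly to an ordering.

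**Lemma 4.2.** *If an $n$-vertex graph has an $l$-ordering with $l+1\le\varepsilon^2n$, then it has an $\varepsilon$-separator.*

*Proof.* Let $B_i$ shield $x_i$, with $|B_i|\le l$. Start with $S=\emptyset$. While there is a connected set of more than $\varepsilon n$ vertices avoiding $S$, choose such a set $C$ whose earliest vertex $x_i$ is as late as possible, and add $\{x_i\}\cup B_i$ to $S$.

A set $D$ chosen in a later round avoids $\{x_i\}\cup B_i$. By the choice of $C$, it therefore contains a vertex earlier than $x_i$. The set $C$ also avoids $B_i$, because it has no vertex earlier than $x_i$. If $C$ and $D$ met, their union would contain a path from $x_i$ to an earlier vertex that avoids $B_i$, which is impossible. So the chosen sets are disjoint, there are at most $1/\varepsilon$ rounds, and at the end $|S|\le(l+1)/\varepsilon\le\varepsilon n$. □

We now show that a random interaction graph is unlikely to have an $\varepsilon$-separator. The underlying phenomenon, that small pieces of a random graph are nearly trees, is familiar (Janson and Thomason, 2007; Krivelevich, 2017). Those papers establish it by summing over vertex sets of every size, and Krivelevich separately bounds the number of edges touching a small set. Fixing $S$ in advance lets one count replace both estimates.

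**Lemma 4.3.** *Let $f$ be an instance of $\mathcal F(n,m,k)$ with $m>n/(k-1)$, and let $0<\varepsilon\le1/k^2$. Then*

$$\Pr\{G_f\text{ has an }\varepsilon\text{-separator}\}\le2^{n+m}(k^2\varepsilon)^{m-n/(k-1)}.$$

*Proof.* Fix $S\subseteq V$ with $|S|\le\varepsilon n$. We reveal $e_1,\dots,e_m$ one at a time and grow a graph $H$ on $V\setminus S$, initially without edges. Call a $k$-set *blocked* if it meets $S$ or has two variables in the same component of the current $H$. If $e_j$ is blocked, step $j$ is *wasted*. Otherwise, we add the clique on $e_j$ to $H$. We halt if $H$ ever has a component with more than $\varepsilon n$ vertices.

*A step is rarely wasted.* Suppose that we have not halted. In a uniformly random $k$-set, each variable lies in $S$ with probability at most $\varepsilon$, and each pair lies in a common component with probability at most $(\varepsilon n-1)/(n-1)\le\varepsilon$. So the fraction of blocked $k$-sets is at most $k\varepsilon+\binom k2\varepsilon\le k^2\varepsilon$. All the sets already drawn are now blocked, so excluding them can only lower this fraction. Thus, whatever has happened so far, the next step is wasted with probability at most $k^2\varepsilon$.

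There are at most $2^n$ choices of $S$ and at most $2^m$ sets of steps. Hence, for every $r>0$,

$$\Pr\{\text{for some }S,\text{ at least }r\text{ steps are wasted}\}\le2^{n+m}(k^2\varepsilon)^r. \tag{2}$$

*A separator forces many wasted steps.* If $S$ is an $\varepsilon$-separator of $G_f$, then all $m$ steps are carried out, since $H$ is always a subgraph of $G_f-S$. Each step that is not wasted lowers the number of components of $H$ by $k-1$, so there are at most $n/(k-1)$ such steps. Apply (2) with $r=m-n/(k-1)$. □

The three lemmas give the main theorem.

**Theorem 4.1.** *For every $k\ge2$ and $c>1/(k-1)$, there is a $\delta>0$ with the following property. If $f$ is an instance of $\mathcal F(n,m,k)$ with $m\ge cn$, then with probability at least $1-2^{-m}$,*

$$F_f\ge2^{\delta n-1}\qquad\text{and}\qquad B_f\ge2^{\delta n-1}.$$

*In particular, under condition (1), the space complexities of FDA and BNA are both $2^{\Omega(n)}$ with probability tending to 1.*

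*Proof.* Put $\gamma=1-\frac1{c(k-1)}>0$, and define $\varepsilon$ by $(k^2\varepsilon)^\gamma=2^{-k-1}$. We have $m-n/(k-1)\ge\gamma m$ and $n+m\le km$. By Lemma 4.3, the probability that $G_f$ has an $\varepsilon$-separator is at most

$$2^{km}(k^2\varepsilon)^{\gamma m}=2^{-m}.$$

If it has none, then $\omega(f)$ and $\overline w(f)$ both exceed $\varepsilon^2n-1$, by Lemmas 4.1 and 4.2. Take $\delta=\varepsilon^2$.

For the last assertion, take $c=c_k$. This is allowed because $c_k>1/(k-1)$ is a rearrangement of the convexity inequality $(1/3)^k+(2/3)^k>2(1/2)^k$. □

### 4.2 Two Extensions

The proof of the main theorem is now complete, and it does not depend on anything in this subsection. The same count also gives the result for random neighborhoods (Gao and Culberson, 2003; Gao and Culberson, 2005, Theorem 4.3).

**Theorem 4.2.** *Let $k\ge3$, and let $f$ be an instance of $\mathcal N(n,k)$. With probability at least $1-2^{-n}$, both $F_f$ and $B_f$ are $2^{\Omega(n)}$.*

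*Proof.* Define $\varepsilon$ by $2k^2\varepsilon=2^{-12}$. Run the process of Lemma 4.3, skipping the sets that belong to variables $x\in S$. In any other set, each variable lies in $S$, and each pair lies in a common component, with conditional probability at most $2\varepsilon$. So a step is wasted with conditional probability at most $2k^2\varepsilon$.

If $S$ is an $\varepsilon$-separator, at least $n-\varepsilon n-n/(k-1)\ge n/4$ steps are wasted. Such an $S$ therefore exists with probability at most $4^n(2k^2\varepsilon)^{n/4}=2^{-n}$. Apply Lemmas 4.1 and 4.2. □

The condition $k\ge3$ is necessary. For $k=2$, each component has at most one cycle, and the treewidth is at most 2.

For the pure random model, Gao (2003) showed that the treewidth is bounded, with probability tending to 1, at densities below $1/(k(k-1))$. He asked what happens between this value and $c_k$. For $k=2$, the answer is due to Lee et al. (2012). Inequality (2) gives the answer for every $k$ when it is combined with the classical giant component theorem (Erdős and Rényi, 1960; Schmidt-Pruzan and Shamir, 1985):

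*For each $c'>1/(k(k-1))$, there is an $\alpha>0$ such that, with probability tending to 1, the interaction graph of $\mathcal F(n,\lfloor c'n\rfloor,k)$ has a component with at least $\alpha n$ vertices.*

**Theorem 4.3.** *Fix $c>1/(k(k-1))$, and let $f$ be an instance of $\mathcal F(n,m,k)$ with $m\ge cn$. With probability tending to 1, both $F_f$ and $B_f$ are $2^{\Omega(n)}$.*

*Proof.* It suffices to rule out an $\varepsilon$-separator for some constant $\varepsilon>0$. Deleting edges preserves $\varepsilon$-separators, so we may assume that $m=\lceil cn\rceil$.

Fix $c'$ with $1/(k(k-1))<c'<c$. With probability tending to 1, the first $\lfloor c'n\rfloor$ sets create a component $K$ with at least $\alpha n$ vertices. Given these sets, the number of later sets contained in $K$ is hypergeometric, with at least $(c-c')n$ draws and success proportion at least $\alpha^k-o(1)$. By Chebyshev's inequality, this number is at least $\beta n$ with probability tending to 1, where $\beta=(c-c')\alpha^k/2$.

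Suppose that this happens. The later sets inside $K$ merge no components, so $G_f$ has at least $n-(k-1)(m-\beta n)$ components. Let $S$ be an $\varepsilon$-separator, and let $u$ be the number of steps that are not wasted. The final graph $H$, with the vertices of $S$ added as isolated vertices, is a spanning subgraph of $G_f$ with exactly $n-(k-1)u$ components. Hence $u\le m-\beta n$, so at least $\beta n$ steps are wasted.

By (2), an $\varepsilon$-separator exists with probability at most $o(1)+2^{n+m}(k^2\varepsilon)^{\beta n}$. This tends to 0 when $\varepsilon$ is a small enough constant. □

## 5 Conclusions

We have derived the exponential space complexity of FDA and BNA from a greedy choice of separator and a count of merging components. Working with orderings treats the two algorithms together, without induced width. Using many small pieces removes the need for the balanced partition theorem, the maximization over part sizes, and Stirling's formula. The argument also shows that the constant $c_k$ comes from the earlier method of proof rather than from the model.

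The crude counting has a price. Our constant $\delta$ is explicit but very small, and it decreases exponentially with $k$. Counting balanced partitions gives better constants well above $c_k$. It would be interesting to find an equally short argument that gives the correct order of $\delta$ near the threshold, which Do et al. (2022) have studied for $k=2$.
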